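# A Sharp Regularity Result for Maximal Pre-Monotone Operators with Constant Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider set-valued operators on $\mathbb R^n$, $n\ge 2$, which are maximal among those satisfying the pre-monotonicity inequality with a given positive constant modulus. We prove that, in the interior of its domain, such an operator is continuous for the Hausdorff distance outside countably many Lipschitz hypersurfaces, and is pointwise Hölder of order $2/(n+2)$ almost everywhere. The latter follows from a weak type estimate for the pointwise Hölder constant. The order is optimal: every modulus of continuity which is $o(t^{2/(n+2)})$ is violated at almost every point by some continuous operator of this class, whose values are bodies of constant width. In particular, Mignot's differentiability theorem does not extend to these operators.

*Keywords:* Pre-monotone operators, maximality, Hölder continuity, bodies of constant width

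*Mathematics Subject Classification:* 47H05, 47H04, 49J53, 52A20

## 1. Introduction

Fix $\theta>0$. Take an operator $T:\mathbb R^n\to\mathcal P(\mathbb R^n)$, with domain $D(T)$ and graph $G(T)$, such that

$$\langle u-v,y-x\rangle\le\theta\|y-x\|\qquad\forall\,(x,u),(y,v)\in G(T).\tag{1}$$

We say that $T$ is *$\theta$-pre-monotone*. It is *maximal $\theta$-pre-monotone* if, in addition, no operator with a strictly larger graph satisfies (1). By Zorn's Lemma, every $\theta$-pre-monotone operator has a maximal extension.

This notion combines two classical ones. For $\theta=0$, (1) would be monotonicity. For a constant operator $T\equiv K$, (1) says that $\operatorname{diam}K\le\theta$, and the maximal sets with this property are the convex bodies of constant width $\theta$ (see [10]).

Pre-monotone operators and their maximality were introduced by Iusem, Kassay and Sosa [7], with a modulus $\sigma(x)$ in the place of $\theta$. Constant moduli cover the sums of a monotone operator and a bounded one, and had appeared earlier under the name of $\varepsilon$-monotonicity [8]. In [7] it is proved that pre-monotone operators are locally bounded in the interior of their domains, and it is pointed out that very few maximal ones are known. Local boundedness was extended to Banach spaces in [2], and maximality and polarity were studied further in [3].

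In the interior of its domain, a maximal monotone operator is single-valued and continuous outside countably many Lipschitz hypersurfaces ([14], [15]). By Mignot's Theorem it is also differentiable almost everywhere ([11]; see also [1]). Inequality (1) alone implies nothing of the kind, since it holds for every map into a set of diameter $\theta$. We ask *whether maximality by itself forces some regularity, and exactly how much*. We have found neither this question nor any lower semicontinuity or Hölder estimate for these operators in the literature.

The answer depends on the dimension. Let $n\ge2$, and set

$$\alpha=\frac{2}{n+2}.$$

We prove the following, where distances between values are Hausdorff distances.

* A maximal $\theta$-pre-monotone operator $T$ is continuous at $x\in\operatorname{int}D(T)$ if and only if $\operatorname{diam}T(x)\le\theta$. The remaining points are covered by countably many Lipschitz hypersurfaces (Theorem 3.1).
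* Such an operator is Hölder of order $\alpha$ at almost every point of $\operatorname{int}D(T)$, and its pointwise Hölder constant is locally in weak $L^{1/\alpha}$ (Theorem 4.2 and Corollary 4.3).
* No modulus which is $o(t^\alpha)$ can replace $t^\alpha$, even for continuous, everywhere defined operators (Theorem 5.2).

Several of our tools are classical. The computation in Lemma 2.3 refines the one behind the Debrunner–Flor theorem [6]. The passage from a Slater point to an error bound is Robinson's [12], and the proof of Theorem 3.1 *ii)* adapts the argument known for monotone operators [14]. The use of a function which is monotone along lines and smooth in the direction variable, in Section 5, was suggested by kinetic equations [4]. The perturbation of a ball on many small caps is familiar from entropy bounds for convex bodies [5].

The paper is organized as follows. Section 2 gives an error bound for the values of a maximal operator, and Section 3 identifies the points of continuity. Section 4 contains the Hölder estimate. In Section 5 we construct a large family of maximal operators and show that the estimate is optimal. Section 6 discusses the case $n=1$ and non-constant moduli.

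We close this section with some notation. The norm is Euclidean, $B(x,t)$ is a closed ball, and $|E|$ is the Lebesgue outer measure of $E\subset\mathbb R^n$. The Hausdorff distance is denoted by $d_H$. For nonempty compact convex sets, it equals the maximum over the unit sphere of the absolute difference of their support functions (see [13]). We say that $T$ is *continuous at $x$* if $d_H(T(y),T(x))\to0$ as $y\to x$, and *Hölder of order $\beta$ at $x$* if $d_H(T(y),T(x))=O(\|y-x\|^\beta)$ as $y\to x$. A *Lipschitz hypersurface* is the graph of a Lipschitz function defined on a hyperplane.

## 2. An error bound for the values of a maximal operator

We begin with two elementary facts.

**Proposition 2.1.** *Let $T$ be maximal $\theta$-pre-monotone.*

*i) $u\in T(x)$ if and only if $\langle u-v,y-x\rangle\le\theta\|y-x\|$ for all $(y,v)\in G(T)$. In particular, $G(T)$ is closed and $T$ is convex-valued.*

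*ii) If $(y,v)\in G(T)$ and $\|u-v\|=\theta+b$ with $b>0$, then $\operatorname{dist}\big(u,T(y-t(u-v))\big)\ge b$ for all $t>0$.*

**Proof.** Item *i)* restates maximality. For *ii)*, put $w=u-v$ and take $u'\in T(y-tw)$. By (1), $\langle u'-v,w\rangle\le\theta\|w\|$. Hence $\langle u-u',w\rangle\ge b\|w\|$. □

Maximality does not force the values to have constant width. They can be arbitrarily thin, which accounts for the care needed in this section.

**Example 2.2.** Let $n=2$, $\theta=1$ and $\varepsilon>0$. Assign the value $(0,-1/\varepsilon)$ to the two points $(\pm1,\varepsilon)$, and the value $0$ to all points of a ball centered at $0$. Since $1<\sqrt{1+\varepsilon^2}$, (1) holds if the ball is small enough. If $T$ is a maximal extension and $u\in T(0)$, then (1) gives $\|u\|\le1$ and $\pm u_1+\varepsilon u_2+1\le\sqrt{1+\varepsilon^2}$. Thus $|u_1|\le2\varepsilon$.

Our results are local, and we will often use the following normalization.

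N1: $T$ is maximal $1$-pre-monotone and $B(0,5)\subset D(T)$.

N2: $\|u\|\le M$ for all $x\in B(0,5)$ and all $u\in T(x)$, where $M\ge1$.

By Proposition 3.5 in [7], a pre-monotone operator is locally bounded in the interior of its domain. Hence, if $T$ is maximal $\theta$-pre-monotone and $\bar x\in\operatorname{int}D(T)$, then $x\mapsto\theta^{-1}T(\bar x+\rho x)$ satisfies N1 and N2 for small $\rho>0$ and some $M$.

**Lemma 2.3.** *Take $\ell>0$ and pairs $(y^j,v^j)$, $1\le j\le m$, in the graph of a $1$-pre-monotone operator, with $\|y^j\|\ge\ell$. Then there exists $c\in\mathbb R^n$ such that $\langle c-v^j,y^j\rangle\le\|y^j\|-\ell/m$ for all $j$.*

**Proof.** For $\lambda$ in the unit simplex, put $\bar v=\sum_j\lambda_jv^j$. Then

$$\sum_j\lambda_j\langle\bar v-v^j,y^j\rangle=\sum_{i<j}\lambda_i\lambda_j\langle v^i-v^j,y^j-y^i\rangle\le\sum_j\lambda_j(1-\lambda_j)\|y^j\|\le\sum_j\lambda_j\|y^j\|-\frac{\ell}{m},$$

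using (1), the triangle inequality and $\sum_j\lambda_j^2\ge1/m$. Now apply von Neumann's Minimax Theorem to $\sum_j\lambda_j(\langle c-v^j,y^j\rangle-\|y^j\|)$, with $c$ in the convex hull of the $v^j$. □

The next result is a uniform Slater condition for the inequalities which describe $T(x)$.

**Proposition 2.4.** *Assume N1 and N2. There exists $r\in(0,1)$, depending only on $n$ and $M$, such that for each $x\in B(0,4)$ some $c\in T(x)$ satisfies*

$$\langle c-v,y-x\rangle\le\|y-x\|-r\min\{\|y-x\|,1\}\qquad\forall\,(y,v)\in G(T).\tag{2}$$

**Proof.** We only use N1 and N2 on $B(x,1)$, so we may take $x=0$. Put

$$R=\sqrt n(M+1),\qquad m=3n+1,\qquad\varepsilon=\frac1{4m(R+M)},\qquad r=\frac{\varepsilon^{n+1}}{4m}.$$

By Proposition 2.1 *i)*, any solution $c$ of (2) belongs to $T(0)$. By Helly's Theorem, it suffices to find $c\in B(0,R)$ satisfying (2) for $n+1$ given pairs $(y,v)$ with $y\ne0$.

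Add to these pairs $2n$ pairs of $G(T)$ whose first components are the vectors of the canonical basis and their opposites. We obtain a set $W$ of at most $m$ pairs. Let $\ell_1<\dots<\ell_q=1$ be the values of $\min\{\|y\|,1\}$ on $W$, so that $q\le n+2$. For each $k$, Lemma 2.3 provides $c^k$ such that

$$\langle c^k-v,y\rangle\le\|y\|-\ell_k/m\qquad\text{whenever }(y,v)\in W,\ \|y\|\ge\ell_k .$$

The added pairs are among these. Hence each coordinate of $c^k$ is bounded by $M+1$ in absolute value, and $c^k\in B(0,R)$.

Fix $(y,v)\in W$, with $\min\{\|y\|,1\}=\ell_j$, and consider the affine function $g(c)=(\langle c-v,y\rangle-\|y\|)/\ell_j$. We have $g(c^k)\le0$ for $k<j$, and $g(c^j)\le-1/m$. If $k>j$, then $\|y\|=\ell_j<1$, so that $\|v\|\le M$ and $g(c^k)\le R+M$. Therefore

$$\sum_k\varepsilon^{k-1}g(c^k)\le\varepsilon^{j-1}\Big(-\frac1m+2\varepsilon(R+M)\Big)=-\frac{\varepsilon^{j-1}}{2m}.$$

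Since $\sum_k\varepsilon^{k-1}\le2$, the point $c=\sum_k\varepsilon^{k-1}c^k/\sum_k\varepsilon^{k-1}$ satisfies $g(c)\le-r$. This point does not depend on $(y,v)\in W$, and the proof is complete. □

From now on, $\kappa=r/(8M)$. We show next that a quick variation of $T$ is always caused by a nearby point of the graph.

**Proposition 2.5.** *Assume N1 and N2. Take $p,p'\in B(0,4)$, $u\in T(p)$ and $\delta>0$ such that $\operatorname{dist}(u,T(p'))\ge\delta$ and $4M\|p-p'\|\le\kappa\delta$. Then there exist a unit vector $e$, a number $\ell\in(0,1]$ and $v\in T(p'+\ell e)$ such that $\langle u-v,e\rangle\ge1+\kappa\delta$.*

**Proof.** Let $t=\|p-p'\|$. Since $0<\delta\le2M$, we have $0<t<1$. Put $z=p+(p'-p)/t\in B(0,5)$, so that $p'=(1-t)p+tz$. Take $w\in T(z)$ and let $u'=(1-t)u+tw$. Then $\|u'-u\|\le2Mt$. For every $(y,v)\in G(T)$,

$$\begin{aligned}\langle u'-v,y-p'\rangle&=(1-t)\langle u-v,y-p\rangle+t\langle w-v,y-z\rangle+t(1-t)\langle u-w,p-z\rangle\\&\le(1-t)\|y-p\|+t\|y-z\|+2Mt\;\le\;\|y-p'\|+4Mt.\end{aligned}\tag{3}$$

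Suppose that the conclusion fails. Then $\langle u'-v,y-p'\rangle\le(1+\kappa\delta+2Mt)\|y-p'\|$ whenever $\|y-p'\|\le1$. Using (3) for the other pairs, we get

$$\langle u'-v,y-p'\rangle\le\|y-p'\|+2\kappa\delta\min\{\|y-p'\|,1\}\qquad\forall\,(y,v)\in G(T).$$

Let $c\in T(p')$ be given by Proposition 2.4. By Proposition 2.1 *i)*, the point $u''=(ru'+2\kappa\delta c)/(r+2\kappa\delta)$ belongs to $T(p')$. But

$$\|u''-u\|\le\frac{4M\kappa\delta}{r}+2Mt\le\frac\delta2+\frac{\kappa\delta}2<\delta,$$

which is a contradiction. □

## 3. Points of continuity

In the interior of its domain, a maximal monotone operator is continuous exactly where it is single-valued. This statement has the following counterpart.

**Theorem 3.1.** *Let $T$ be maximal $\theta$-pre-monotone.*

*i) $T$ is continuous at $x\in\operatorname{int}D(T)$ if and only if $\operatorname{diam}T(x)\le\theta$.*

*ii) The set $\{x:\operatorname{diam}T(x)>\theta\}$ is covered by countably many Lipschitz hypersurfaces.*

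**Proof.** *i)* If $\operatorname{diam}T(x)>\theta$, discontinuity follows from Proposition 2.1 *ii)*, with $y=x$ and $t\to0$.

Conversely, assume N1 and N2, and suppose that $T$ is discontinuous at $0$. Since $G(T)$ is closed and $T$ is locally bounded, $\sup_{u\in T(y)}\operatorname{dist}(u,T(0))\to0$ as $y\to0$. By compactness of $T(0)$, there must then exist $u\in T(0)$, $\delta>0$ and $x^k\to0$ with $\operatorname{dist}(u,T(x^k))\ge\delta$. Apply Proposition 2.5 with $p=0$ and $p'=x^k$, and pass to the limit along a subsequence. We obtain a unit vector $e$, $\ell\in[0,1]$ and $v\in T(\ell e)$ with $\langle u-v,e\rangle>1$. By (1), $\ell=0$. Thus $\operatorname{diam}T(0)>1$.

*ii)* Take $a,a'\in\mathbb Q^n$ and a rational $\varepsilon>0$ with $\|a-a'\|>\theta+2\varepsilon$. Let $Z$ be the set of points $x$ such that $T(x)$ meets both $B(a,\varepsilon)$ and $B(a',\varepsilon)$. These countably many sets cover the set in the statement. For $x,y\in Z$, (1) gives

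$$|\langle a-a',y-x\rangle|\le(\theta+2\varepsilon)\|y-x\|.$$

Hence $Z$ is the graph of a Lipschitz function on a subset of $(a-a')^\perp$, and this function has a Lipschitz extension to the whole hyperplane. □

## 4. The Hölder estimate

In this section $n\ge2$, so that $\alpha\le1/2$. Under N1 and N2 we define, for $x\in B(0,1)$ and $t\in(0,1]$,

$$\omega(x,t)=\sup_{z\in B(x,t)}d_H(T(z),T(x)),\qquad T^\#(x)=\sup_{0<t\le1}\frac{\omega(x,t)}{t^\alpha}.$$

Observe that $\omega(x,\cdot)$ is nondecreasing and bounded by $2M$.

The plan is the following. At the largest scale $h$ where the Hölder bound fails at $x$, an oscillation of size $\delta$ is produced inside a tube of radius about $h$ and length about $h/\sqrt\delta$. This tube forces $T$ to increase by about $\delta$ along the lines which run through it. Since $T$ is bounded, no line can run through too many such tubes. The next lemma controls the shape of the tubes.

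**Lemma 4.1.** *Assume N1 and N2, and let $\eta\in(0,1)$. There exists $A\ge2M$, depending only on $\eta$ and $M$, with the following property. Take $x\in B(0,1)$ and $h,\delta>0$ such that*

$$Ah\le\delta\le2M,\qquad\omega(x,t)\le\delta\sqrt{t/h}\quad\forall\,t\in[h,1].\tag{4}$$

*Take $(p,u),(y,v)\in G(T)$, a unit vector $e$ and $\ell>0$ such that*

$$\|p-x\|\le h,\qquad y\in B(0,5),\qquad\|y-p-\ell e\|\le5h,\qquad\langle u-v,e\rangle\ge1+\eta\delta.$$

*Then $\ell\le Ah/\sqrt\delta$ and $\|u-v-e\|\le A\sqrt\delta$.*

**Proof.** Put $w=u-v$, $b=\|w\|-1$ and $\zeta=y-p-\ell e$. Since $h\le1$, N2 applies to both pairs, so that $\eta\delta\le b\le2M-1$. Since $\langle w,e\rangle\ge1$,

$$\|w-e\|^2\le\|w\|^2-1=b(b+2)\le3Mb.\tag{5}$$

By (1) and the inequality $\|\xi\|\le(\|\xi\|^2+\ell^2)/(2\ell)$,

$$\langle w,\ell e+\zeta\rangle\le\|\ell e+\zeta\|\le\ell+\langle e,\zeta\rangle+\frac{\|\zeta\|^2}{2\ell}.$$

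Therefore $\eta\delta\ell\le5h\sqrt{3Mb}+25h^2/(2\ell)$. Thus either $\eta\delta\ell\le10h\sqrt{3Mb}$, or $\ell\le5h/\sqrt{\eta\delta}\le5h\sqrt b/(\eta\delta)$. In both cases

$$\ell\le A_1h\sqrt b/\delta,\qquad\text{where }A_1=10\sqrt{3M}/\eta.\tag{6}$$

Consider now $z=y-\ell w=p+\zeta+\ell(e-w)$. With $A_2=6/\eta+A_1\sqrt{3M}$, we get from (5) and (6) that

$$\|z-x\|\le6h+\ell\sqrt{3Mb}\le A_2hb/\delta=:t.$$

We have $t\ge h$, and also $t\le1$ provided that $A\ge2MA_2$. By Proposition 2.1 *ii)* and (4),

$$b\le\operatorname{dist}(u,T(z))\le d_H(T(p),T(z))\le2\omega(x,t)\le2\sqrt{A_2b\delta}.$$

Hence $b\le4A_2\delta$. Inserting this in (5) and (6) gives both conclusions, for $A$ large enough. □

We can now prove the main estimate.

**Theorem 4.2.** *Assume N1, N2 and $n\ge2$. There exists $C$, depending only on $n$ and $M$, such that*

$$\big|\{x\in B(0,1):T^\#(x)>\Lambda\}\big|\le C\Lambda^{-(n+2)/2}\qquad\forall\,\Lambda>0.$$

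**Proof.** Put $\eta=\kappa/16$, and let $A$ be given by Lemma 4.1. Put also $\gamma=\eta/A$ and $K=A+2\sqrt{2M}$. The constants $C_i$ below depend only on $n$ and $M$. Enlarging $C$ if necessary, we may assume that $\Lambda\ge\max\{A,M/\eta\}$. Let $E$ be the set to be estimated.

*Step 1: the critical scale.* For $x\in E$ define

$$h=\sup\{t\in(0,1]:\omega(x,t)>\Lambda t^\alpha\},\qquad\delta=\Lambda h^\alpha,\qquad L=h/\sqrt\delta.$$

We attach a subscript $x$ to these and later objects when needed. We have $\delta\le2M<\Lambda$, so that $h<1$ and $\delta/h\ge\Lambda$. Since $\omega(x,\cdot)$ is nondecreasing,

$$\omega(x,h)=\delta,\qquad\omega(x,t)\le\Lambda t^\alpha\quad\forall\,t\in[h,1].$$

Both $\delta$ and $L=\Lambda^{-1/2}h^{1-\alpha/2}$ are increasing functions of $h$. As $\alpha\le1/2$, it follows that

$$\text{(4) holds at }x\text{ with the parameters }h_{x'},\delta_{x'},\text{ whenever }x'\in E\text{ and }h_{x'}\ge h_x.\tag{7}$$

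*Step 2: the lines associated with $x$.* Since $\omega(x,h)=\delta$, there exist $p,p'\in B(x,h)$, one of them equal to $x$, and $u\in T(p)$ with $\operatorname{dist}(u,T(p'))\ge\delta/2$. As $4Mh\le4\eta\delta\le\kappa\delta/2$, Proposition 2.5 applies with $\delta/2$. It gives a unit vector $e$, $\ell\in(0,1]$, $y=p'+\ell e\in B(0,3)$ and $v\in T(y)$ such that

$$\langle u-v,e\rangle\ge1+8\eta\delta.$$

By (7) and Lemma 4.1, $\ell\le AL$ and $\|u-v-e\|\le A\sqrt\delta$. Consequently, every unit vector $\tau$ with $\|\tau-e\|\le\gamma\sqrt\delta$ satisfies

$$\langle u-v,\tau\rangle=\langle u-v,e\rangle+\langle u-v-e,\tau-e\rangle-\tfrac12\|\tau-e\|^2\ge1+4\eta\delta,\tag{8}$$

$$\|y-x-\ell\tau\|\le h+AL\gamma\sqrt\delta\le2h.\tag{9}$$

Let $\Gamma_x$ be the set of oriented lines which meet $B(x,h)$ and whose direction $\tau$ satisfies $\|\tau-e\|\le\gamma\sqrt\delta$. Write an oriented line as $a+\mathbb R\tau$ with $a\in\tau^\perp$. Let $\mu$ be the usual measure on oriented lines, given by surface measure in $\tau$ and Lebesgue measure in $a$. Since $\gamma\sqrt\delta\le1$,

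$$\delta^{(n-1)/2}h^{n-1}\le C_1\,\mu(\Gamma_x).\tag{10}$$

*Step 3: a Vitali selection.* Say that $x,x'\in E$ are *linked* if

$$\Gamma_x\cap\Gamma_{x'}\ne\emptyset\qquad\text{and}\qquad\|x-x'\|\le K\max\{L_x,L_{x'}\}.$$

For $k=1,2,\dots$ in turn, consider the points of $E$ with $2^{-k}\le h_x<2^{1-k}$. Select a maximal set of them which are linked neither to each other nor to previously selected points. Let $S$ be the set of all selected points. Then every $x'\in E$ is linked to some $x\in S$ (possibly itself) with $h_{x'}\le2h_x$.

For such a pair, $\|x'-x\|\le2KL_x$. Moreover, if $\tau$ is the direction of a common line, then $x'$ lies within $3h_x$ of $x+\mathbb R\tau$. Hence the distance from $x'$ to $x+\mathbb Re_x$ is at most

$$3h_x+2KL_x\gamma\sqrt{\delta_x}\le(3+2K)h_x.$$

Thus $E$ is covered by cylinders $Z_x$, $x\in S$, with $|Z_x|\le C_2L_xh_x^{n-1}$. The choice of $\alpha$ gives $L_x=\Lambda^{-1/\alpha}\delta_x^{(n+1)/2}$. In view of (10),

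$$|Z_x|\le C_1C_2\,\Lambda^{-1/\alpha}\,\delta_x\,\mu(\Gamma_x).\tag{11}$$

*Step 4: counting along one line.* We claim that if $x^1,\dots,x^m\in S$ are distinct and some line belongs to all the sets $\Gamma_{x^k}$, then

$$\sum_{k=1}^m\delta_{x^k}\le4M/\eta.\tag{12}$$

Let $\tau$ be the direction of this line, and number the points so that $\langle x^k,\tau\rangle$ is nondecreasing. We use the index $k$ for the objects associated with $x^k$. Fix $k<m$, and let $\hat h,\hat\delta,\hat L$ be the larger of the corresponding values for $x^k$ and $x^{k+1}$. We show first that

$$\langle u^k-v^{k+1},\tau\rangle<1+\eta\hat\delta.\tag{13}$$

Put $t=\langle x^{k+1}-x^k,\tau\rangle\ge0$. Both points are within $\hat h$ of the line, so that $\|x^{k+1}-x^k-t\tau\|\le2\hat h$. Together with (9) and $\|p^k-x^k\|\le\hat h$, this yields

$$\|y^{k+1}-p^k-(t+\ell_{k+1})\tau\|\le5\hat h.$$

Suppose that (13) fails. By (7), Lemma 4.1 applies at $x^k$, with parameters $\hat h,\hat\delta$, pairs $(p^k,u^k)$, $(y^{k+1},v^{k+1})$ and unit vector $\tau$. It gives $t+\ell_{k+1}\le A\hat L$. Then $\|x^{k+1}-x^k\|\le A\hat L+2\hat h\le K\hat L$, so that $x^k$ and $x^{k+1}$ are linked. This contradicts the construction of $S$, and (13) holds.

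Combining (13), (8) and $\hat\delta\le\delta_k+\delta_{k+1}$, we get

$$\langle v^{k+1},\tau\rangle+\eta\delta_{k+1}\ \ge\ \big(\langle v^k,\tau\rangle+\eta\delta_k\big)+2\eta\delta_k.$$

Since $\|v^k\|\le M$ and $\delta_k\le2M$, summation gives $2\eta\sum_{k<m}\delta_k\le4M$. Adding the last term, we obtain (12).

*Step 5: conclusion.* All the lines under consideration meet $B(0,2)$, and such lines form a set of finite measure. Integrating (12) with respect to $\mu$, we find that the sum of $\delta_x\mu(\Gamma_x)$ over any finite subset of $S$ is at most $C_3$. Hence $S$ is countable, and (11) gives $|E|\le C_1C_2C_3\Lambda^{-1/\alpha}$. □

**Corollary 4.3.** *If $n\ge2$ and $T$ is maximal $\theta$-pre-monotone, then $T$ is Hölder of order $2/(n+2)$ at almost every point of $\operatorname{int}D(T)$.*

**Proof.** Under N1 and N2, Theorem 4.2 shows that $T^\#$ is finite almost everywhere in $B(0,1)$. Countably many rescaled copies of this ball cover $\operatorname{int}D(T)$. □

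For smaller orders, the exceptional set is smaller.

**Corollary 4.4.** *Let $n\ge2$, let $T$ be maximal $\theta$-pre-monotone, and take $0<\beta<\alpha$. The points of $\operatorname{int}D(T)$ at which $T$ is not Hölder of order $\beta$ form a set of Hausdorff dimension at most $n-1+\beta/\alpha$.*

**Proof.** Assume N1 and N2. For $t=2^{-k}$, $k\ge1$, let $E_k=\{x\in B(0,1/2):\omega(x,t)>4t^\beta\}$. Every exceptional point of $B(0,1/2)$ belongs to infinitely many $E_k$. If $x\in E_k$ and $x'\in B(x,t)$, then $\omega(x',2t)\ge\omega(x,t)/2$, so that $T^\#(x')>t^{\beta-\alpha}$. By Theorem 4.2, the $t$-neighborhood of $E_k$ has measure at most $Ct^{1-\beta/\alpha}$. Hence $E_k$ is covered by $O(t^{1-n-\beta/\alpha})$ balls of radius $2t$. For $s>n-1+\beta/\alpha$, the $s$-th powers of all these radii have a finite sum, and the result follows. □

## 5. Values of constant width and optimality of the exponent

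We first give a procedure for producing maximal operators. It includes the operators $Q+B(0,\theta/2)$, with $Q$ single-valued and maximal monotone, of Proposition 5.8 in [7].

**Proposition 5.1.** *Take a continuous $F:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that, for every $x$ and every unit vector $\tau$,*

F1: *$F(x,\cdot)$ is sublinear,*

F2: *$F(x,\tau)+F(x,-\tau)=\theta$,*

F3: *$t\mapsto F(x+t\tau,\tau)$ is nondecreasing.*

*Let $T(x)$ be the compact convex set with support function $F(x,\cdot)$. Then $T$ is continuous and maximal $\theta$-pre-monotone, and its values have constant width $\theta$.*

**Proof.** Continuity is clear, and F2 is the definition of constant width. If $y=x+t\tau$ with $t>0$, $u\in T(x)$ and $v\in T(y)$, then

$$\langle u-v,\tau\rangle\le F(x,\tau)+F(y,-\tau)=\theta+F(x,\tau)-F(y,\tau)\le\theta,$$

which is (1). Suppose now that $(x,u)$ can be added to $G(T)$ without violating (1). Then, for every unit vector $\tau$ and every $t>0$,

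$$\langle u,\tau\rangle\le\theta+\min_{v\in T(x+t\tau)}\langle v,\tau\rangle=F(x+t\tau,\tau).$$

Letting $t\to0$, we get $u\in T(x)$. □

**Theorem 5.2.** *Let $n\ge2$ and $\theta>0$. Take $\varphi:(0,1]\to(0,\infty)$ with $\varphi(t)/t^{2/(n+2)}\to0$ as $t\to0$. There exists a continuous, maximal $\theta$-pre-monotone operator $T$ with $D(T)=\mathbb R^n$, whose values have constant width $\theta$, such that*

$$\limsup_{y\to x}\frac{d_H(T(y),T(x))}{\varphi(\|y-x\|)}=\infty\qquad\text{for almost every }x\in\mathbb R^n.$$

**Proof.** We may take $\theta=1$.

*Step 1: the building blocks.* Fix a smooth $\chi:\mathbb R^n\to[0,1]$, with compact support in the open unit ball and with $\chi(0)=1$. For a unit vector $a$ and $s\in(0,1/2]$, the *cap* of center $a$ and radius $s$ is the set of unit vectors $\tau$ with $\|\tau-a\|\le s$. To this cap we associate the function

$$\psi(\xi)=s^2\|\xi\|\left[\chi\Big(\frac{\xi/\|\xi\|-a}{s}\Big)-\chi\Big(\frac{-\xi/\|\xi\|-a}{s}\Big)\right],\qquad\psi(0)=0.$$

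It is odd and positively homogeneous, and $\psi(a)=s^2$. On the unit sphere it is supported in the cap and its opposite, and the norm of its Hessian is bounded by a constant $C_0$ independent of $a$ and $s$. Put $\varepsilon=\min\{1/(2C_0),1/3\}$.

We also choose a unit vector $\nu\perp a$ and put $q=s^{-2}(2a+s^{-1}\nu)$. Then $\|q\|\ge s^{-3}$. On the cap we have $0\le s^2\langle q,\tau\rangle\le3$ and $0\le\psi(\tau)\le s^2$. Since both $\psi$ and $\langle q,\cdot\rangle$ are odd,

$$0\le\psi(\tau)\langle q,\tau\rangle\le3\qquad\text{for all unit vectors }\tau.\tag{14}$$

Finally, for $\eta\in(0,1/2]$, let $P_\eta$ be the continuous $1$-periodic function which is affine on $[0,\eta]$ and on $[\eta,1]$, with $P_\eta(0)=0$ and $P_\eta(\eta)=1-\eta$. We have $0\le P_\eta\le1$, and $P_\eta'\ge-1$ almost everywhere.

*Step 2: the operator.* Take pairwise disjoint nonempty open subsets $U_1,U_2,\dots$ of an open hemisphere. For each $k$ there exists $c_k>0$ such that, for all small $s$, $U_k$ contains at least $c_ks^{1-n}$ disjoint caps of radius $s$. Choose such a family of caps, with radius $s_k$, and index it by a finite set $J_k$, these sets being disjoint. Put

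$$\eta_k=\frac{k}{\operatorname{card}J_k},\qquad h_k=\eta_ks_k^3\le\frac k{c_k}\,s_k^{n+2}.$$

Since $h_k^\alpha\le(k/c_k)^\alpha s_k^2$ and $\varphi(t)=o(t^\alpha)$, we can take $s_k\le1/(2k)$ so small that

$$\eta_k\le\frac12,\qquad h_k\le\frac{\varepsilon s_k^2}8,\qquad\varphi(t)\le\frac{s_k^2}k\quad\forall\,t\in(0,h_k].\tag{15}$$

Let $a^j,\psi_j,q^j$ correspond to the cap with index $j$. Given phases $\phi_j\in[0,1]$, define

$$F(x,\xi)=\frac12\|\xi\|+\langle x,\xi\rangle+\varepsilon\sum_k\sum_{j\in J_k}P_{\eta_k}\big(\langle q^j,x\rangle+\phi_j\big)\,\psi_j(\xi).$$

On the unit sphere the $\psi_j$ have disjoint supports, and $s_k\to0$. Hence the series converges uniformly for bounded $\xi$, and $F$ is continuous. F2 holds because the $\psi_j$ are odd.

We check F1. At a unit vector $\tau$, the Hessian of $\frac12\|\cdot\|$ is half the orthogonal projection onto $\tau^\perp$. By homogeneity, the Hessian of each $\psi_j$ at $\tau$ annihilates $\tau$, and at most one of these Hessians is nonzero. Since $\varepsilon C_0\le1/2$, truncating the series gives a function of $\xi$ with positive semidefinite Hessian away from $0$. This function is convex on segments which miss $0$, and hence on all segments by continuity, because $n\ge2$. F1 follows by passing to the limit.

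For F3, note that at most one $\psi_j(\tau)$ is nonzero. By (14), the continuous, piecewise affine function $t\mapsto F(x+t\tau,\tau)$ has slopes at least $1-3\varepsilon\ge0$. Thus Proposition 5.1 yields a continuous maximal operator $T$, for any choice of the phases.

*Step 3: the phases.* Choose the $\phi_j$ independently and uniformly in $[0,1]$. For fixed $x$ and $k$, the property

$$\langle q^j,x\rangle+\phi_j\in[0,\eta_k]+\mathbb Z\quad\text{for some }j\in J_k\tag{16}$$

fails with probability $(1-\eta_k)^{\operatorname{card}J_k}\le\exp(-k)$. By the Borel–Cantelli Lemma and Fubini's Theorem, we can fix phases such that almost every $x$ satisfies (16) for all large $k$.

Take $x$, $k$ and $j$ as in (16). The function $P_{\eta_k}$ increases by at least $1/2$ on $[0,\eta_k]$. So, by moving $x$ parallel to $q^j$, we find $y$ with $0<\|y-x\|\le\eta_k/\|q^j\|\le h_k$ such that the coefficient $P_{\eta_k}(\langle q^j,\cdot\rangle+\phi_j)$ changes by at least $1/4$. By (15),

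$$d_H(T(y),T(x))\ge|F(y,a^j)-F(x,a^j)|\ge\frac{\varepsilon s_k^2}4-h_k\ge\frac{\varepsilon s_k^2}8\ge\frac{\varepsilon k}8\,\varphi(\|y-x\|).$$

Since $h_k\to0$, the result follows. □

**Corollary 5.3.** *For $n\ge2$ and $\theta>0$, there exists a continuous, everywhere defined, maximal $\theta$-pre-monotone operator which, at almost every point, is Hölder of order $2/(n+2)$ and of no larger order.*

**Proof.** Apply Theorem 5.2 with $\varphi(t)=t^\alpha/(1-\log t)$, and then Corollary 4.3. □

This operator fails to be pointwise Lipschitz at almost every point. Thus Mignot's Theorem fails for it under any notion of differentiability which implies a pointwise Lipschitz bound for $d_H$.

## 6. Final remarks

The case $n=1$ is different. By Proposition 2.1 *i)*, for $x\in\operatorname{int}D(T)$ we have $T(x)=[U(x)-\theta,\,V(x)+\theta]$, where

$$U(x)=\sup\{v:(y,v)\in G(T),\ y<x\},\qquad V(x)=\inf\{v:(y,v)\in G(T),\ y>x\}.$$

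Both functions are nondecreasing, and hence differentiable almost everywhere. The optimal order is therefore $1$ on the line, while it is $1/2$ in the plane and tends to $0$ as the dimension grows.

Some assumption on the modulus is indispensable. In the general definition of [7], $\theta$ is replaced in (1) by $\min\{\sigma(x),\sigma(y)\}$. Take an arbitrary $a:\mathbb R^n\to[0,1]$ which equals $1$ outside a bounded set, and put $T(x)=B(0,a(x))$ and $\sigma=1+a$. Since $a(x)+a(y)\le\min\{\sigma(x),\sigma(y)\}$, the operator $T$ is pre-monotone with this modulus. If $(x,u)$ can be added to its graph, testing against $(x+t\tau,-\tau)$, with $\tau$ a unit vector and $t$ large, gives $\|u\|\le a(x)$. So $T$ is $\sigma$-maximal, and it is exactly as irregular as $\sigma$. Its graph need not even be closed. Thus the closedness assertion in Proposition 5.7 of [7], which we have not used, also requires a hypothesis on $\sigma$.

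We have not determined whether Corollary 4.3 holds for smooth non-constant moduli. The proof of Lemma 2.3 uses the same constant for all pairs of points, near or far. We also leave open whether the dimension bound in Corollary 4.4 is attained. For background on the measure theoretic notions used in Section 4, see [9].

## References

[1] G. Alberti, L. Ambrosio: A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230 (1999) 259–316.

[2] M. H. Alizadeh, N. Hadjisavvas, M. Roohi: Local boundedness properties for generalized monotone operators, J. Convex Analysis 19 (2012) 49–61.

[3] M. H. Alizadeh, A. N. Iusem, W. Sosa Sandoval: Some recent results on premonotone operators, J. Convex Analysis 31 (2024) 853–866.

[4] F. Bouchut: Hypoelliptic regularity in kinetic equations, J. Math. Pures Appl. 81 (2002) 1135–1159.

[5] E. M. Bronshtein: $\varepsilon$-entropy of convex sets and functions, Siberian Math. J. 17 (1976) 393–398.

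[6] H. Debrunner, P. Flor: Ein Erweiterungssatz für monotone Mengen, Arch. Math. 15 (1964) 445–447.

[7] A. N. Iusem, G. Kassay, W. Sosa: An existence result for equilibrium problems with some surjectivity consequences, J. Convex Analysis 16 (2009) 807–826.

[8] A. Jofré, D. T. Luc, M. Théra: $\varepsilon$-subdifferential and $\varepsilon$-monotonicity, Nonlinear Anal. 33 (1998) 71–90.

[9] P. Mattila: Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, Cambridge (1995).

[10] H. Martini, L. Montejano, D. Oliveros: Bodies of Constant Width, Birkhäuser, Cham (2019).

[11] F. Mignot: Contrôle dans les inéquations variationelles elliptiques, J. Funct. Anal. 22 (1976) 130–185.

[12] S. M. Robinson: An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975) 271–273.

[13] R. Schneider: Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press, Cambridge (2014).

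[14] L. Zajíček: On the points of multiplicity of monotone operators, Comment. Math. Univ. Carolinae 19 (1978) 179–189.

[15] E. H. Zarantonello: Dense single-valuedness of monotone operators, Israel J. Math. 15 (1973) 158–166.
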